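# A Short Proof of the Regret Bound for Predictive Online Disturbance-Action Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the dynamic policy regret bound of Jiang, Li, and Xie for their predictive online control (POC) algorithm. We give a short proof that uses no earlier result on online control or online learning. The regularity of the surrogate losses, including strong convexity, follows from one mean-square identity. The warm start needs no analysis, because its feasibility is enough. The resulting bound implies the original one, has one term fewer, and has a smaller contraction factor. We also treat zero-padded disturbances, for which the original strong convexity claim fails during the first steps, at the price of an additive constant.

**Index Terms:** dynamic policy regret, disturbance-action controller, predictive control, strong convexity.

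## I. Introduction

A controller operating in a changing environment must cope with costs that vary over time, and it often has a short forecast of them. Online control measures its performance by regret against a class of reference policies. The work [2] introduced the disturbance-action controller (DAC) class and reduced the control of linear systems to online convex optimization (OCO) with memory [3]. Polylogarithmic regret for strongly convex costs and stochastic noise followed in [4], and [5] allowed the reference policy to change with time. In a parallel line of research, receding-horizon gradient and proximal methods [6], [7] use forecasts to obtain regret bounds that decay exponentially in the prediction horizon.

Recently, Jiang, Li, and Xie [1] combined these directions. Their POC algorithm starts each prediction window from an online gradient descent (OGD) sequence and refines it by proximal-gradient steps. For memory length $H$ and prediction horizon $W$, their main result [1, Theorem III.1] is

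$$
DR_T\le \mathcal O\Big(T(1-\gamma)^{H+1}+C_g\rho^W\sqrt{WTB_{OGD}}+C_g\rho^WT\sqrt W+C_g\mathcal E_{T,W}+\lambda P_T\Big). \tag{1}
$$

Here $\rho=\sqrt{1-\eta\mu}$ with $\mu=\alpha\sigma^2\gamma^2/(36\kappa^{10})$, and $C_g=G_f+2\lambda$. The constant $G_f$ is a gradient bound and $B_{OGD}$ is a regret bound for the warm start; we need only that both are nonnegative. The other symbols are defined in Sections II and III.

The proof in [1] is the only one we know of. It imports a truncation estimate from [2], Lipschitz and gradient bounds from [5], and the strong convexity lemma that forms the technical core of [4]. It then proves smoothness by a convolution inequality, proves linear convergence of the inner loop, and bounds the dynamic regret of OGD. A further lemma converts that regret into distances on overlapping windows.

This paper makes three contributions.

- We derive the regularity of the losses from one identity. In particular, the strong convexity lemma of [4] is replaced by one application of the Cauchy–Schwarz inequality, which also gives a larger modulus.
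- We remove the OGD regret analysis, the conversion lemma, and the gradient bound $G_f$. This yields (1) without its second term, for any feasible warm start.
- We address a conflict between two conventions in [1]. Its analysis needs i.i.d. disturbances at every time index, while its problem description sets those with negative index to zero. We prove (1) under the first convention. Under the second, where the argument of [1] has a gap, we prove it up to an additive constant.

Section II recalls the problem and the algorithm. Section III contains the whole proof and credits its ingredients. Section IV concludes.

### A. Mathematical notations

The symbol $\|\cdot\|$ stands for the Euclidean or spectral norm, and $\|\cdot\|_F$ for the Frobenius norm of a matrix or a tuple of matrices. For a random vector, $\|\xi\|_{L^2}=(\mathbb E\|\xi\|^2)^{1/2}$. We abbreviate $(N_i,\dots,N_j)$ to $N_{i:j}$. A function is $L$-smooth if its gradient is $L$-Lipschitz.

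Two standard facts of convex analysis are used.

**(F1)** For a proper closed convex $h$ and $\eta>0$, the map $\operatorname{prox}_{\eta h}(Y)=\arg\min_Z\{h(Z)+\|Z-Y\|_F^2/(2\eta)\}$ is nonexpansive. If $F$ is convex and differentiable, every minimizer of $F+h$ is a fixed point of $Z\mapsto\operatorname{prox}_{\eta h}(Z-\eta\nabla F(Z))$ [10].

**(F2)** (Baillon–Haddad.) Let $F$ be convex and continuously differentiable, and write $e=Z-Z'$ and $p=\nabla F(Z)-\nabla F(Z')$. The three conditions

$$
\|p\|_F\le L\|e\|_F,\qquad \langle p,e\rangle\le L\|e\|_F^2,\qquad \|p\|_F^2\le L\langle p,e\rangle,
$$

each imposed on all $Z,Z'$ in a convex set with nonempty interior, are equivalent. See [11] or [12, Lemma 2.1 and Theorem 2.5] for open sets; boundary points follow by continuity.

## II. Problem Description and Algorithm Design

This section restates the setting of [1]. The system is

$$
x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_0=0,
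$$

with known matrices $A,B$, random disturbances $w_t$, and deterministic stage costs $c_t(x,u)$ for $1\le t<T+W$.

### A. Reduction to OCO with memory

Fix a feedback matrix $K$ and constants $\kappa\ge1$, $\kappa_B>0$, $\gamma\in(0,1)$. The DAC parameters range over

$$
\mathcal M=\big\{M=(M^{[0]},\dots,M^{[H-1]}):\ \|M^{[i-1]}\|\le\kappa^3\kappa_B(1-\gamma)^i\big\}.
$$

The Frobenius diameter $D_M$ of this set is at most $2\kappa^3\kappa_B\sqrt{d/\gamma}$, where $d$ is the larger of the state and input dimensions.

Fix $M_0\in\mathcal M$, and extend every sequence $\mathbf N\in\mathcal M^T$ by $N_s=M_0$ for $s\le0$. The sequence $\mathbf N$ applies the inputs

$$
u_t=-Kx_t+a_t(N_t),\qquad a_t(M):=\sum_{i=1}^HM^{[i-1]}w_{t-i}.
$$

Its cost and path length are

$$
J(\mathbf N)=\mathbb E\sum_{t=1}^Tc_t(x_t,u_t),\qquad V(\mathbf N)=\sum_{t=1}^T\|N_t-N_{t-1}\|_F.
$$

The dynamic policy regret of $\mathbf M$ against an arbitrary comparator $\mathbf M^*\in\mathcal M^T$ is $DR_T=J(\mathbf M)-J(\mathbf M^*)$, and $P_T=V(\mathbf M^*)$.

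With $\widetilde A=A-BK$, unrolling the dynamics gives

$$
x_t=\sum_{j=0}^{t-1}\widetilde A^{\,j}\big(w_{t-1-j}+Ba_{t-1-j}(N_{t-1-j})\big). \tag{2}
$$

The truncated state $y_t$ keeps only the terms of (2) with $j\le H$. The truncated input is

$$
v_t=-Ky_t+a_t(N_t). \tag{3}
$$

Writing $z_t=(y_t,v_t)$, define the truncated loss, the surrogate loss, and the total truncated cost by

$$
f_t(N_{t-H-1:t})=\mathbb E\,c_t(z_t),\qquad \tilde f_t(M)=f_t(M,\dots,M),\qquad \Phi(\mathbf N)=\sum_{t=1}^Tf_t(N_{t-H-1:t}).
$$

### B. Online optimization with prediction

The algorithm uses two constants. The first, $L_f$, is a Lipschitz constant of every $f_t$ in each of its $H+2$ arguments on $\mathcal M$. The second, $L$, is a smoothness constant of every $\tilde f_t$ on $\mathcal M$. Lemma III.2 shows that both exist, and our results hold for any valid choice.

Set $\lambda=(H+2)^2L_f$, and let $\mathbf M^{RH}$ minimize over $\mathcal M^T$ the regularized objective

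$$
g(\mathbf N)=\sum_{t=1}^T\tilde f_t(N_t)+\lambda V(\mathbf N).
$$

### C. Predictive online control algorithm

POC generates a warm start by $M_1(0)=M_0$ and $M_{s+1}(0)=\Pi_{\mathcal M}[M_s(0)-L^{-1}\nabla\tilde f_s(M_s(0))]$, where $\Pi_{\mathcal M}$ is the Euclidean projection. At time $t$, for a window $\mathbf Z=(Z_t,\dots,Z_{t+W-1})$, it forms

$$
F_t(\mathbf Z)=\sum_{s=t}^{t+W-1}\tilde f_s(Z_s),\qquad h_t(\mathbf Z)=\lambda\sum_{s=t}^{t+W}\|Z_s-Z_{s-1}\|_F.
$$

The endpoints are fixed at $Z_{t-1}=M_{t-1}$ and $Z_{t+W}=M_{t+W}(0)$, and $h_t$ is set to $+\infty$ outside $\mathcal M^W$. Starting from $\mathbf Z^0=(M_t(0),\dots,M_{t+W-1}(0))$, the algorithm iterates

$$
\mathbf Z^{k+1}=\operatorname{prox}_{\eta h_t}\big(\mathbf Z^k-\eta\nabla F_t(\mathbf Z^k)\big),\qquad k=0,\dots,W-1.
$$

It then plays the first block $M_t$ of $\mathbf Z^W$. Only expected losses enter these updates, so the played sequence $\mathbf M$ is deterministic.

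Let $\mathbf Z^\star$ minimize $F_t+h_t$, and let $\widehat M_t$ be its first block. The local-to-global mismatch in (1) is

$$
\mathcal E_{T,W}=\sum_{t=1}^T\|\widehat M_t-M_t^{RH}\|_F.
$$

## III. Policy Regret Analysis

We state the assumptions, prove two lemmas on the losses and one proposition on the inner loop, and then combine them.

**Assumption III.1.** $\|B\|\le\kappa_B$. The disturbances $w_t$, at all indices $t$, are i.i.d. with mean zero, $\|w_t\|\le\bar w$, and covariance $\Sigma_w\succeq\sigma^2I$ for some $\sigma>0$. We write $\bar\sigma^2=\|\Sigma_w\|$.

**Assumption III.2.** Each $c_t$ is $\alpha$-strongly convex and $l$-smooth, and $\|\nabla c_t(0,0)\|\le G_0$.

**Assumption III.3.** $\|K\|\le\kappa$, and $\|\widetilde A^{\,j}\|\le\kappa^2(1-\gamma)^j$ for all $j\ge0$.

**Remark III.1.** Each assumption follows from its namesake in [1]. The bound $GD$ assumed there for the two partial gradients gives $\|\nabla c_t(0,0)\|\le\sqrt2\,GD$, and $(\kappa,\gamma)$-strong stability gives Assumption III.3. Assumption III.1 includes the negative indices that occur in $a_t$, in line with the surrogate loss of [4], whose strong convexity [1] invokes. Corollary III.1 treats the case where those disturbances are zero.

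These assumptions are in force below. We use the following constants, none of which involves $T$, $H$, or $W$:

$$
b=\frac{\kappa^2\kappa_B}{\gamma},\qquad \bar a=\kappa b\bar w,\qquad X=\frac{\kappa^2(\bar w+\kappa_B\bar a)}{\gamma},\qquad r=2\kappa X+\bar a,\qquad \Gamma=G_0+lr.
$$

By Assumption III.2, each $c_t$ is $\Gamma$-Lipschitz on the ball of radius $r$ about the origin. The first lemma is the geometric-tail argument of [2].

**Lemma III.1 (Truncation).** *For parameters in $\mathcal M$, we have $\|z_t\|\le r$ and*

$$
|J(\mathbf N)-\Phi(\mathbf N)|\le\tau:=\Gamma rT(1-\gamma)^{H+1}.
$$

*Proof.* The definition of $\mathcal M$ gives $\|a_s(M)\|\le\bar a$, so the $j$th term of (2) has norm at most $\gamma X(1-\gamma)^j$. Hence $\|x_t\|,\|y_t\|\le X$ and $\|x_t-y_t\|\le X(1-\gamma)^{H+1}$. Both $(x_t,u_t)$ and $z_t$ therefore have norm at most $r$. Since $u_t-v_t=-K(x_t-y_t)$, their distance is at most $2\kappa X(1-\gamma)^{H+1}\le r(1-\gamma)^{H+1}$. Apply the Lipschitz bound for $c_t$, take expectations, and sum over $t$. ∎

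The next lemma gives all the regularity that is needed. Its lower bound comes from the fact that $a_t(N_t)$ can be recovered from $z_t$ as $Ky_t+v_t$.

**Lemma III.2 (Regularity).**

*(a) There are weights $\beta_j\ge0$, independent of $t$ and with sum at most $L_0:=\Gamma\bar\sigma(1+2\kappa b)$, such that for parameters in $\mathcal M$,*

$$
|f_t(N_{t-H-1:t})-f_t(N'_{t-H-1:t})|\le\sum_{j=0}^{H+1}\beta_j\|N_{t-j}-N'_{t-j}\|_F.
$$

*(b) Each $\tilde f_t$ is smooth with constant $l\bar\sigma^2\big(b^2+(1+\kappa b)^2\big)$ and strongly convex with modulus*

$$
m:=\frac{\alpha\sigma^2}{1+\kappa^2}.
$$

*Proof.* The disturbances are independent and centered, so $\mathbb E\|a_s(\Delta)\|^2=\sum_i\operatorname{tr}\big(\Delta^{[i]}\Sigma_w\Delta^{[i]\top}\big)$ for every tuple $\Delta$. Thus

$$
\sigma\|\Delta\|_F\le\|a_s(\Delta)\|_{L^2}\le\bar\sigma\|\Delta\|_F. \tag{4}
$$

Let $z_t,z_t'$ correspond to two choices of parameters. Put $\Delta_s=N_s-N'_s$ and $\delta z=(\delta y,\delta v)=z_t-z'_t$. The triangle inequality in $L^2$, applied to the truncation of (2) and to (3), gives

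$$
\begin{aligned}
\|\delta y\|_{L^2}&\le\bar\sigma\kappa^2\kappa_B\sum_{j=0}^H(1-\gamma)^j\|\Delta_{t-1-j}\|_F,\\
\|\delta v\|_{L^2}&\le\kappa\|\delta y\|_{L^2}+\bar\sigma\|\Delta_t\|_F.
\end{aligned} \tag{5}
$$

In the other direction, (3) gives $a_t(\Delta_t)=K\delta y+\delta v$. By (4) and Cauchy–Schwarz,

$$
\sigma^2\|\Delta_t\|_F^2\le\mathbb E\|K\delta y+\delta v\|^2\le(1+\kappa^2)\,\mathbb E\|\delta z\|^2. \tag{6}
$$

The difference in (a) is at most $\Gamma(\|\delta y\|_{L^2}+\|\delta v\|_{L^2})$, because $\|z_t\|,\|z'_t\|\le r$. So (5) proves (a) with $\beta_0=\Gamma\bar\sigma$ and $\beta_{j+1}=2\Gamma\bar\sigma\kappa^3\kappa_B(1-\gamma)^j$.

For (b), take $N_s=M$ and $N'_s=M'$ for all $s$. The map $M\mapsto z_t$ is affine with bounded random coefficients, so we may differentiate under the expectation:

$$
\langle\nabla\tilde f_t(M)-\nabla\tilde f_t(M'),M-M'\rangle=\mathbb E\langle\nabla c_t(z_t)-\nabla c_t(z'_t),\delta z\rangle.
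$$

The right side lies between $\alpha\,\mathbb E\|\delta z\|^2$ and $l\,\mathbb E\|\delta z\|^2$. Now (6) gives strong convexity, and (5) with (F2) gives smoothness. ∎

For the inner loop we use the classical contraction argument and bound the initial error by the diameter.

**Proposition III.1 (Window error).** *If $0<\eta\le1/L$ and $\rho_0:=\sqrt{1-\eta m}$, then*

$$
\|M_t-\widehat M_t\|_F\le\rho_0^WD_M\sqrt W.
$$

*Proof.* Let $e_k=\mathbf Z^k-\mathbf Z^\star$ and $p_k=\nabla F_t(\mathbf Z^k)-\nabla F_t(\mathbf Z^\star)$. The separable sum $F_t$ is $L$-smooth and $m$-strongly convex on $\mathcal M^W$. By (F1), and because $\eta\|p_k\|_F^2\le\langle p_k,e_k\rangle$ by (F2),

$$
\|e_{k+1}\|_F^2\le\|e_k-\eta p_k\|_F^2\le\|e_k\|_F^2-\eta\langle p_k,e_k\rangle. \tag{7}
$$

Strong convexity bounds the right side by $\rho_0^2\|e_k\|_F^2$. Finally, $\|e_0\|_F\le D_M\sqrt W$, and $M_t-\widehat M_t$ is the first block of $e_W$. ∎

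We can now prove the main result.

**Theorem III.1.** *Let Assumptions III.1–III.3 hold, let $0<\eta\le1/L$, and put $C_0=\min\{L_0,\lambda\}$. For all $T,H,W\ge1$ and every comparator, POC satisfies*

$$
DR_T\le2\Gamma rT(1-\gamma)^{H+1}+C_0D_M\rho_0^WT\sqrt W+C_0\,\mathcal E_{T,W}+2\lambda P_T. \tag{8}
$$

*In particular, (1) holds.*

*Proof.* Every sequence satisfies $\sum_{t=1}^T\|N_t-N_{t-j}\|_F\le jV(\mathbf N)$. Replacing the arguments of $f_t$ by $N_t$ one at a time therefore gives

$$
\Big|\Phi(\mathbf N)-\sum_{t=1}^T\tilde f_t(N_t)\Big|\le L_f\sum_{j=1}^{H+1}jV(\mathbf N)\le\lambda V(\mathbf N).
$$

Thus $\Phi\le g\le\Phi+2\lambda V$. Since $\mathbf M^{RH}$ minimizes $g$,

$$
\Phi(\mathbf M^{RH})\le g(\mathbf M^{RH})\le g(\mathbf M^*)\le\Phi(\mathbf M^*)+2\lambda P_T. \tag{9}
$$

In each $N_t$, the function $\Phi$ is Lipschitz with constant $L_0$ by Lemma III.2(a), and also with constant $(H+2)L_f\le\lambda$. Passing through $\widehat M_t$ and using Proposition III.1, we get

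$$
\Phi(\mathbf M)-\Phi(\mathbf M^{RH})\le C_0\sum_{t=1}^T\|M_t-M_t^{RH}\|_F\le C_0\big(D_M\rho_0^WT\sqrt W+\mathcal E_{T,W}\big). \tag{10}
$$

Lemma III.1 gives $DR_T\le\Phi(\mathbf M)-\Phi(\mathbf M^*)+2\tau$, so (9) and (10) prove (8).

Finally, $C_0\le\lambda\le C_g$, and $m\ge18\mu$ gives $\rho_0\le\rho$. Each term of (8) is therefore at most a constant times the corresponding term of (1). The remaining term of (1) is nonnegative. ∎

**Remark III.2.** The proof uses nothing about the warm start except $M_s(0)\in\mathcal M$. It applies to any deterministic feasible warm start, which affects (8) only through $\mathcal E_{T,W}$. The proof of [1, Lemma III.4] splits the initial window error in two, bounding one part by the OGD regret and the other by $D_M\sqrt W$. The second bound already holds before splitting, which is why the OGD analysis can be dropped.

**Remark III.3.** Charging the memory effect to the path length comes from [3], and from [5] for moving comparators. The comparison through $\widehat M_t$ and $\mathbf M^{RH}$ is from [1], as are the smoothness constant and the second line of (5). For $K=0$, inequality (6) is essentially the easy case noted in [4], which handles general $K$ by a much longer argument for diagonalizable $\widetilde A$. For static feedback, [8, Appendix F] and [9, Lemma 3.1] obtain related lower bounds through the closed-loop transfer function. Inequality (6) expresses the same invertibility at a single time step.

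Suppose now that $w_s=0$ for $s<0$, as in the problem description of [1]. For $t<H$, the loss $\tilde f_t$ then does not depend on $M^{[H-1]}$. The strong convexity asserted in [1, Lemma III.1] fails at these times, and the proof given there does not apply. A small change to our argument covers this case.

**Corollary III.1 (Zero padding).** *Let the disturbances satisfy Assumption III.1 for $s\ge0$ and vanish for $s<0$, and keep the other hypotheses of Theorem III.1. For any choice of the minimizers defining $\mathcal E_{T,W}$, inequality (8) holds after adding $C_0D_M\gamma^{-3/2}$ to its right side. This term is bounded independently of $T$, $H$, and $W$.*

*Proof.* The upper bound in (4) remains true, and the lower bound loses only the blocks $\Delta^{[i-1]}$ with $i>s$. For $s\ge1$ the first block is never lost, so $m\le L$ still holds. If $\Delta$ is a difference of two points of $\mathcal M$, the lost blocks have total squared norm at most $(1-\gamma)^{2s}D_M^2$, because the radii in $\mathcal M$ decay geometrically. The proof of Lemma III.2(b), summed over the window, now gives

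$$
\langle p_k,e_k\rangle\ge m\big(\|e_k\|_F^2-\varepsilon_t^2\big),\qquad\varepsilon_t:=D_M(1-\gamma)^t/\sqrt\gamma.
$$

Inequality (7) needs only convexity and smoothness, so $\|e_{k+1}\|_F^2\le\rho_0^2\|e_k\|_F^2+(1-\rho_0^2)\varepsilon_t^2$. Hence $\|e_W\|_F\le\rho_0^WD_M\sqrt W+\varepsilon_t$. Insert this in (10) and use $\sum_{t\ge1}\varepsilon_t\le D_M\gamma^{-3/2}$. ∎

Under zero padding, (1) therefore holds as written whenever its right side is bounded away from zero. It also holds as written whenever $W\le\lceil\log T/|\log\rho|\rceil$, since its third term then absorbs the added constant. We do not claim that the constant can be removed in the remaining cases. It has no effect on the following consequence, which recovers [1, Corollary III.1].

**Corollary III.2 (Logarithmic horizons).** *Let $H=\lceil c_H\log T\rceil$ and $W=\lceil c_W\log T\rceil$, with constants $c_H\ge1/|\log(1-\gamma)|$ and $c_W\ge1/|\log\rho|$. Under either convention on the disturbances,*

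$$
DR_T\le\mathcal O(1+\mathcal E_{T,W}+\lambda P_T).
$$

*If also $\|\widehat M_t-M_t^{RH}\|_F\le C\xi^W$ for all $t$, with constants $C>0$ and $\xi\in(0,1)$ such that $c_W\ge1/|\log\xi|$, then $DR_T\le\mathcal O(1+\lambda P_T)$.*

*Proof.* We have $T(1-\gamma)^{H+1}\le1$. Since $m\ge2\mu$, we also have $\rho_0\le\rho^2$, so $\rho_0^WT\sqrt W\le\sqrt W/T=\mathcal O(1)$. The additional hypothesis gives $\mathcal E_{T,W}\le CT\xi^W\le C$. ∎

Here $\lambda$ is polylogarithmic in $T$ for the value of $L_f$ used in [1], and $\lambda=\mathcal O(\log^2T)$ for the valid choice $L_f=L_0$.

## IV. Conclusion

The regret bound for POC follows from a geometric tail estimate, a mean-square identity, the contraction of proximal-gradient steps, and the inequality $\Phi\le g\le\Phi+2\lambda V$. No regret bound for the warm start is needed, and the closed loop need not be diagonalizable. As in [1], the bound retains the mismatch $\mathcal E_{T,W}$. Finding checkable conditions under which this term is small for the total-variation penalty is a natural next question.
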